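# On the Complexity of Winner Verification and Candidate Winner after Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Chamberlin-Courant and Monroe rules, Sonar, Dey and Misra proved that verifying an optimal committee is coNP-complete, and that deciding whether a candidate is in some optimal committee is $\Theta_2^P$-complete. An actual election must seat one committee. We ask what becomes of the two problems when ties are broken by a priority order on committees, and whether a good choice of order avoids all extra cost.

We answer this question in the nonuniform setting, where algorithms and reductions may use polynomial advice. Verification remains complete for coNP under every efficiently comparable order. The cost of deciding whether a candidate is elected is governed by *separability*, the requirement that common members do not affect the comparison of two committees. Every separable order, including every order given by candidate weights, makes this problem $\Delta_2^P$-hard. If separability is required only for committees that differ in at most $d\ge 3$ seats, then the best order makes the problem complete for polynomial time with $O(d\log\nu)$ NP queries, where $\nu$ is the input length. For constant $d$ this class is $\Theta_2^P$. The order that attains the bound depends on the number of voters and on a seed, and one seed serves all elections of a given size. The results hold for both rules, with approval ballots and with $\ell_1$ or $\ell_\infty$ Borda misrepresentation.

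## 1 Introduction

A multiwinner rule turns the preferences of a set of voters into a committee of $k$ candidates. The rules of Chamberlin and Courant [1983] and Monroe [1995] assign a representative to each voter and minimize the resulting misrepresentation. Monroe's rule also requires the members to represent equally many voters, up to rounding.

Finding an optimal committee is NP-hard for both rules [Procaccia et al., 2008; Lu and Boutilier, 2011; Betzler et al., 2013]. Sonar, Dey and Misra [2020] located two associated problems exactly. *Winner Verification* asks whether a given committee is optimal, and is coNP-complete. *Candidate Winner* asks whether a given candidate is in some optimal committee, and is $\Theta_2^P$-complete. Their results cover six rules: Chamberlin-Courant (CC) and Monroe, each with approval ballots, $\ell_1$-Borda or $\ell_\infty$-Borda misrepresentation.

Both problems treat all optimal committees as winners. Only one can take office, and experiments show that ties are frequent in elections of moderate size [Janeczko and Faliszewski, 2023]. The usual remedy is a priority order fixed independently of the ballots. One may compare committees alphabetically, by total seniority, or by the sum of lottery numbers drawn by their members. All these comparisons are *separable*: they look only at the members in which two committees differ. The designer is free to choose among such orders, so it is natural to ask whether one of them preserves the complexity of the rule.

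Earlier work on the complexity of ties in multiwinner elections concerns detecting and counting tied committees [Janeczko and Faliszewski, 2023], or breaking ties for or against manipulators [Bredereck et al., 2018]. A rise from $\Theta_2^P$ to $\Delta_2^P$ is known for Kemeny's rule when vote multiplicities are written in binary [Fitzsimmons and Hemaspaandra, 2019]. Here all votes are listed explicitly.

Two classical results suggest opposite answers to our question. Lexicographic optimization captures $\Delta_2^P$ [Krentel, 1988], so the alphabetical order should be expensive. On the other hand, small random weights isolate one optimal committee of any given election with high probability [Mulmuley et al., 1987], so a well-chosen separable order might be free.

**Our Contribution.** We determine the least possible cost of tie-breaking as a function of how much separability is required. An arbitrary family of orders need not be computable, so we allow polynomial advice in algorithms and reductions.

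*Winner Verification.* This problem is insensitive to the choice of an efficient order. The proof uses a construction, needed again later, that makes the optimal committees of an election exactly the satisfying assignments of a given formula.

*Candidate Winner.* Every separable order is as hard as the alphabetical one. More generally, call an order *$d$-separable* if it is separable on pairs of committees that differ in at most $d$ seats. The best $d$-separable order makes the problem complete for a class $\mathcal Q_d$, which allows $O(d\log\nu)$ NP queries. This class equals $\Theta_2^P$ for constant $d$, and equals $\Delta_2^P$ for full separability.

The following theorems hold for each of the six rules. A *scheme* specifies one priority order for each size of election. Section 2 gives the precise definitions.

**Theorem 1.** *For every efficient scheme, Winner Verification is in $\mathrm{coNP}/\mathrm{poly}$ and is coNP-hard under reductions with advice.*

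**Theorem 2.** *For every separable scheme, Candidate Winner is $\Delta_2^P$-hard under reductions with advice. If the scheme is efficient, the problem is in $\Delta_2^P/\mathrm{poly}$. For the lexicographic scheme it is $\Delta_2^P$-complete without advice.*

**Theorem 3.** *Let $d$ be a nondecreasing function of the number $m$ of candidates, computable in time polynomial in $m$, with $3\le d(m)\le\max(3,m)$.*

*(a) For every $d$-separable scheme, Candidate Winner is $\mathcal Q_d$-hard under reductions with advice.*

*(b) For some efficient $d$-separable scheme, Candidate Winner is in $\mathcal Q_d/\mathrm{poly}$.*

In particular, some scheme keeps Candidate Winner in $\Theta_2^P/\mathrm{poly}$, but no separable scheme does so unless $\Delta_2^P\subseteq\Theta_2^P/\mathrm{poly}$.

The main step is a Ramsey-type statement with polynomial bounds: every $d$-separable order contains a large cube on which the leading coordinates are compared lexicographically (Lemma 3). The closest result we know is that of Bukh and Sevekari [2019], who find a lexicographic subcube in every linear order of a sufficiently large Boolean cube. Their proof uses the Graham–Rothschild theorem, whose bounds are too weak for a polynomial reduction. Our way of comparing two intervals, by exchanging their endpoints, also appears in their work.

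The upper bound combines three known tools. These are weights with distinct small subset sums, in the tradition of Bose and Chowla [1962]; hashing with high independence, as in Bellare et al. [2000]; and the census technique [Hemachandra, 1989].

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are binary. An election has candidates $[m]$ and a list $V$ of $n$ voters. A *committee* is a set of $k$ candidates.

**The rules.** If a voter ranks a candidate in position $i$, her dissatisfaction with that candidate is $i-1$. With approval ballots, her dissatisfaction is $0$ for an approved candidate and $1$ otherwise.

An *assignment* for a committee $S$ is a map $V\to S$. It is *balanced* if every member receives $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters. Its $\ell_1$ cost is the sum of the voters' dissatisfactions, and its $\ell_\infty$ cost is their maximum. We consider both costs for rankings, and the $\ell_1$ cost for approval ballots.

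**Definition 1 (Chamberlin-Courant and Monroe).** The CC score of $S$ is the least cost of an assignment for $S$. Its Monroe score is the least cost of a balanced assignment. Committees of least score are *optimal*.

Scores are integers between $0$ and $mn$. They are computable in polynomial time, using network flows in the case of Monroe.

**Tie-breaking.** We write $S\rhd S'$ when $S$ has priority over $S'$, and then call $S$ *higher*.

**Definition 2 (Scheme).** A *scheme* specifies, for every $(m,n,k)$, a strict linear order $\rhd_{m,n,k}$ on the $k$-subsets of $[m]$. The *elected* committee is the highest optimal committee. The scheme is *efficient* if two committees can be compared in time polynomial in $m$ and $n$, given a string of polynomial length that depends only on $(m,n,k)$.

**Definition 3 (Separability).** An order is *$d$-separable* if, whenever $|S\setminus S'|\le d$, the truth of $S\rhd S'$ depends only on the pair $(S\setminus S',\,S'\setminus S)$. It is *separable* if this holds for all $S,S'$. A scheme is $d$-separable, for a function $d$, if each $\rhd_{m,n,k}$ is $d(m)$-separable. It is separable if all its orders are.

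In the *lexicographic* scheme, $S\rhd S'$ if the least element of $S\,\triangle\,S'$ lies in $S$. This scheme is separable, as is any strict order given by sums of candidate weights. Separability is de Finetti's axiom restricted to sets of one size. That axiom does not imply the existence of weights [Kraft et al., 1959; Maclagan, 1998], and our lower bounds do not assume any.

Fix a rule and a scheme. From now on, *Winner Verification* asks whether a given committee is the elected one. *Candidate Winner* asks whether a given candidate belongs to the elected committee.

**The classes $\mathcal Q_d$.** The class $\Delta_2^P$ consists of the languages decidable in polynomial time with a SAT oracle. Allowing only $O(\log\nu)$ queries on inputs of length $\nu$ gives $\Theta_2^P$. The same class results from one round of polynomially many parallel queries [Hemachandra, 1989].

For $d$ as in Theorem 3, a language is in $\mathcal Q_d$ if, for some positive integer $\gamma$, it is decidable in polynomial time with at most
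$$\gamma\cdot d(\nu^\gamma)\cdot\lceil\log\nu\rceil$$
adaptive SAT queries on inputs of length $\nu\ge2$. Constant $d$ gives $\Theta_2^P$, and $d(m)=\max(3,m)$ gives $\Delta_2^P$. In between, $d(m)=\Theta(\log^i m)$ gives $\mathrm P^{\mathrm{NP}[O(\log^{i+1}\nu)]}$.

*Advice* is a string of polynomial length that depends only on the input length, and $\mathcal C/\mathrm{poly}$ denotes the class $\mathcal C$ with advice. A *reduction with advice* is a polynomial-time many-one reduction that may read such a string.

**Formulas.** A 3-CNF formula has clauses of one to three literals. We assume that no clause is repeated and that no clause mentions a variable twice. A *model* is a satisfying assignment, viewed as its set of true literals.

## 3 Winner Verification Problems

This section proves Theorem 1. Membership is immediate. A committee fails to be elected exactly when another committee has a smaller score, or has the same score and is higher. For an efficient scheme, this certificate can be checked in polynomial time with advice.

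For hardness we need exact control over which committees tie. The number of voters must also be fixed in advance, because the order may depend on it.

**Lemma 1.** *For each of the six rules there is a polynomial $n(\cdot)$ with the following property. Given a satisfiable 3-CNF formula $\psi$ on $k\ge6$ variables, one can construct in polynomial time an election with exactly $n(k)$ voters whose candidates are the $2k$ literals and whose optimal $k$-committees are exactly the models of $\psi$.*

**Proof.** Call a committee *consistent* if it contains exactly one literal of each variable. For such a committee, assigning a voter to a variable means assigning her to its true literal. For literals $a_1,\dots,a_i$ on distinct variables, let $\langle a_1,\dots,a_i\rangle$ denote the vote
$$a_1\succ\dots\succ a_i\succ\bar a_i\succ\text{rest}.$$
We give two constructions. Each serves both CC and Monroe.

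*The $\ell_1$-Borda rules.* Let $A=\{a_1,\dots,a_i\}$ be a nonempty subset of a clause, listed in a fixed order. Let $\Gamma(A)$ consist of the $2^{i-1}$ votes $\langle b_1,\dots,b_i\rangle$ obtained by negating an even number of $a_1,\dots,a_i$.

Fix a consistent committee $S$. Put $\sigma(a)=-1$ if $a\in S$ and $\sigma(a)=1$ otherwise, and let $\sigma(A)=\prod_{a\in A}\sigma(a)$. Assign each vote of $\Gamma(A)$ to its favorite member of $S$.

Each sign pattern of $b_1,\dots,b_{i-1}$ occurs exactly once. So for $h<i$, the $h$-th variable receives $2^{i-1-h}$ votes, each with dissatisfaction $h-1$. In the one remaining vote, $b_1,\dots,b_{i-1}$ are all false, and therefore $\sigma(b_i)=\sigma(A)$. This vote goes to the $i$-th variable, with dissatisfaction $i-1+(1+\sigma(A))/2$. Hence the number of votes each variable receives is independent of $S$, and the cost of $\Gamma(A)$ is a constant plus $\sigma(A)/2$.

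Put $\Lambda=26(2k)^3$ and $\Delta=2k\Lambda$. The profile has three blocks.

- **Block 1:** Two copies of $\Gamma(A)$ for every clause $K$ and every nonempty $A\subseteq K$. This gives at most $26$ votes per clause, and so at most $\Lambda$ votes. Let $\lambda_x$ be the number of them received by variable $x$. This number is even.
- **Block 2:** For every variable $x$, $(\Lambda-\lambda_x)/2$ copies each of $\langle x\rangle$ and $\langle\bar x\rangle$.
- **Block 3:** For every variable $x$, $\Delta$ copies each of $\langle x\rangle$ and $\langle\bar x\rangle$.

There are $n(k)=k(\Lambda+2\Delta)$ voters. For a consistent committee, the assignment to favorite members is balanced, so the CC and Monroe scores agree. Blocks 2 and 3 cost the same for all consistent committees. In Block 1, a clause $K$ contributes a constant plus
$$\sum_{\emptyset\ne A\subseteq K}\sigma(A)=\prod_{a\in K}(1+\sigma(a))-1 .$$
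The product is $0$ if $K$ is satisfied, and positive otherwise. Thus the models are exactly the consistent committees of least score.

Blocks 1 and 2 contain $k\Lambda$ votes in total, so every consistent committee has score at most $3k\Lambda+k\Delta$. An inconsistent committee misses both literals of $r\ge1$ variables, and contains both literals of $r$ others. Under any assignment, its cost in Block 3 is at least
$$(k-2r)\Delta+4r\Delta\ \ge\ k\Delta+4k\Lambda .$$
It is therefore not optimal.

*The $\ell_\infty$-Borda and approval rules.* Let $\mathcal K$ consist of the clauses of $\psi$ and the $k$ pairs $\{x,\bar x\}$. A committee meets every set in $\mathcal K$ if and only if it is a model. Now put $\Lambda=3(2k)^8+32$, and start with the following blocks.

- **Block 1:** For every $K\in\mathcal K$ and every set $Y\supseteq K$ of six literals, one vote with $Y$ in its top six positions.
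- **Block 2:** For every such pair $(K,Y)$, where $K$ involves $j$ variables, $j-1$ companion votes. Their top six positions include both literals of each of these $j$ variables.
- **Block 3:** For five fixed variables $x_1,\dots,x_5$, the $32$ votes $\langle b_1,\dots,b_5\rangle$ with $b_h\in\{x_h,\bar x_h\}$.

These blocks contain at most $\Lambda$ votes. Given a model, assign the vote of $(K,Y)$ to a true literal of $K$, and assign one companion to each of the other variables of $K$. Assign the votes of Block 3 to their favorite members, so that $x_1,\dots,x_5$ receive $16,8,4,2,2$ of them. The total number $\lambda_x$ of votes received by a variable $x$ does not depend on the model. We complete the profile as follows.

- **Block 4:** For every variable $x$, $\Lambda-\lambda_x$ copies of $\langle x\rangle$.

There are $n(k)=k\Lambda$ voters. Every model has a balanced assignment that gives each voter one of her top six candidates. Every model also misses the top five candidates of one vote in Block 3. Its $\ell_\infty$ score is therefore exactly $5$ under both rules.

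Any other committee misses some $K\in\mathcal K$. It excludes $k\ge6$ literals, so it also misses some six-element set $Y\supseteq K$. Its score is at least $6$.

For approval ballots, let each voter approve her top six candidates. Models then have score $0$, and all other committees have positive score. ∎

In both constructions, the models attain their scores with balanced assignments. The lemma therefore also holds if CC assignments must use every member, as in the definition for rankings of Sonar et al. [2020].

**Theorem 4.** *For every scheme, Winner Verification is coNP-hard under reductions with advice.*

**Proof.** We reduce from unsatisfiability. Given a formula $\varphi(u)$ of length $\nu$, consider a circuit that accepts $(e,u)$ if either $e=0$ and $u$ is all zeros, or $e=1$ and $\varphi(u)$ holds. Encode it in 3-CNF with one variable per gate, and pad with variables fixed by unit clauses. This gives a formula $\psi$ whose number $k\ge 6$ of variables depends only on $\nu$. It has a known model $W$, which is its only model exactly when $\varphi$ is unsatisfiable.

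The advice is the lowest committee $S_0$ of $\rhd_{2k,n(k),k}$. Number the literals so that $W=S_0$, apply Lemma 1, and ask whether $S_0$ is elected.

In the forward direction, if $\varphi$ is unsatisfiable, then $S_0$ is the only optimal committee and is elected. In the reverse direction, the lowest committee can be elected only if no other committee is optimal, and then $\varphi$ is unsatisfiable. ∎

## 4 Candidate Winner Problems

We first prove the upper bounds, and then turn to hardness.

### Membership

We use the following inequality of Bellare and Rompel [1994]. Let $\tau\ge4$ be even, and let $X$ be a sum of $\tau$-wise independent variables with values in $[0,1]$. If $\mu=\mathbb E X$ and $a>0$, then
$$\Pr\big[\,|X-\mu|\ge a\,\big]\le 8\left(\frac{\tau\mu+\tau^2}{a^2}\right)^{\tau/2}.\tag{1}$$

**Theorem 5.** *For every $d$ as in Theorem 3, there is an efficient $d$-separable scheme for which Candidate Winner is in $\mathcal Q_d/\mathrm{poly}$.*

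**Proof.** Fix $(m,n,k)$ and write $d=d(m)$. Choose a prime $p$ with $m<p\le2m$. Give candidate $c$ the weight
$$w(c)=\sum_{j=1}^{d}(c^j\bmod p)\,(mp)^{j-1},$$
and put $w(S)=\sum_{c\in S}w(c)$. No carries occur in base $mp$. Hence $w(S)<(mp)^d$, and $w(S)$ determines the first $d$ power sums of $S$ modulo $p$.

If $|A|\le d$, then $|A|\le m<p$, so Newton's identities recover $\prod_{c\in A}(X-c)$ over $\mathbb F_p$ from these power sums and $|A|$. Thus two distinct sets of the same size, at most $d$, have different weights.

Next, identify subsets of $[m]$ with $m$-bit strings, and these with elements of $\mathbb F_{2^m}$. Put $\tau=2m^2n+4$. The *seed* is a polynomial $g$ over $\mathbb F_{2^m}$ of degree less than $\tau$. The *ticket* of $S$ is $g(S)$, read as an $m$-bit integer. The *level* of $S$ is the number of leading zeros of its ticket.

Our order prefers larger weight, then a smaller ticket, and finally uses the lexicographic order. Comparisons take polynomial time given the seed. If $0<|S\setminus S'|\le d$, then
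$$w(S)-w(S')=w(S\setminus S')-w(S'\setminus S)\ne0 .$$
So the order is $d$-separable for every seed.

For an election $E$, let $\mathcal F_E$ be the family of optimal committees of maximum weight. It does not depend on the seed. Call its members of maximum level the *finalists*. The elected committee is a finalist, because it has the smallest ticket in $\mathcal F_E$.

**Lemma 2.** *For all but a $2^{-m^2n-1}$ fraction of the seeds, every election with parameters $(m,n,k)$ has fewer than $32\tau$ finalists.*

**Proof (of Lemma 2).** For a uniformly random seed, the tickets are uniform and $\tau$-wise independent. Fix $E$. We may assume $|\mathcal F_E|\ge8\tau$. Choose $j\in\{0,\dots,m\}$ such that $\mu=2^{-j}|\mathcal F_E|$ lies in $[8\tau,16\tau)$.

Let $X$ count the members of $\mathcal F_E$ of level at least $j$, so that $\mathbb EX=\mu$. By (1) with $a=\mu$, we have $0<X<32\tau$ except with probability at most
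$$8\left(\tfrac18+\tfrac1{64}\right)^{\tau/2}\le 8\cdot2^{-\tau}.$$
If $X>0$, then $X$ counts every finalist. There are at most $2^{m^2n}$ profiles, and a union bound completes the proof. ∎

For each $(m,n,k)$, fix a seed as in Lemma 2. The advice for length $\nu$ lists the seeds and field representations for all $m,n,k\le\nu$. Given an election and a candidate $c$, we find the following values in turn, each by binary search with NP queries.

1. The optimal score, with $O(\log(mn))$ queries.
2. The maximum weight of a committee with that score, with $O(d\log m)$ queries.
3. The maximum level of a committee with that score and weight, with $O(\log m)$ queries.
4. The number $r<32\tau$ of finalists, with $O(\log\tau)$ queries.

After step 3, finalists can be recognized in polynomial time. The queries of step 4 ask for a polynomially long list of distinct finalists, so they are NP queries.

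Finally, we ask whether there is a list of $r$ distinct finalists whose highest entry contains $c$. Any such list contains all the finalists, so the answer is yes exactly when $c$ is elected. In total we use $O(d(\nu)\log\nu)$ queries. ∎

**Theorem 6.** *For every efficient scheme, Candidate Winner is in $\Delta_2^P/\mathrm{poly}$.*

**Proof.** We use the standard method of random improvement. Bellare et al. [2000] give, for every NP relation, a probabilistic polynomial-time algorithm with an NP oracle that samples witnesses. If a witness exists, it succeeds with probability at least a positive constant, and its output is then exactly uniform. Repetition makes failure exponentially unlikely.

First find an optimal committee using the oracle. As long as a higher optimal committee exists, move to a uniformly random one. If there are $r$ higher optimal committees before a move, their number afterwards is uniform on $\{0,\dots,r-1\}$. Its expectation therefore at least halves with every move.

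Initially $r<2^m$. After $m+2\nu$ moves, we hold the elected committee except with probability less than $2^{-\nu}$, including sampling failures. Some choice of coins then works for all inputs of length $\nu$, and we add it to the advice. ∎

### Hardness

A *cube of dimension $r$* consists of pairwise disjoint sets of candidates $F,A_1^0,A_1^1,\dots,A_r^0,A_r^1$ with $|A_i^0|=|A_i^1|\ge1$, such that the sets
$$S(a)=F\cup A_1^{a_1}\cup\dots\cup A_r^{a_r}\qquad(a\in\{0,1\}^r)$$
have size $k$. We need a cube in which $q$ coordinates are compared lexicographically and dominate $N$ further coordinates. The first $q$ will hold oracle answers, and the others will hold a computation. Note that $N$ can be much larger than $d$, so separability does not apply directly to the comparisons we need.

**Lemma 3.** *Let $\rhd$ be a $d$-separable order on the $k$-subsets of $[2k]$. Let $q,N,s,b$ be positive integers, and put $T=q+\lceil\log N\rceil$ and $R=3T+N+1$. Suppose that*
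$$3s\le d,\qquad \binom bs>2^T,\qquad Rb\le k .$$
*Then there is a cube of dimension $q+N$ such that $S(y,z)\rhd S(y',z')$ for all $y>_{\rm lex}y'$ in $\{0,1\}^q$ and all $z,z'\in\{0,1\}^N$.*

**Proof.** Choose $R$ disjoint *groups* of $b$ candidates, and fix $k-Rs$ candidates outside the groups. A *state* of a group is one of its $s$-subsets. We consider only committees that consist of the fixed candidates and one state from each group.

If two such committees differ in at most three groups, then they differ in at most $3s\le d$ seats. Their comparison is then independent of the states of the other groups. We may therefore write comparisons by listing only the states involved.

*Step 1: Comparing intervals.* By this observation, the states of each group are linearly ordered. An *interval* $I$ is a run of at least two consecutive states of one group. Its lowest state is $I^-$, its highest state is $I^+$, and its *length* is one less than its number of states. An interval of even length has a middle state $I^\circ$, and two halves $I^{\rm lo}=[I^-,I^\circ]$ and $I^{\rm hi}=[I^\circ,I^+]$.

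For intervals in distinct groups, define
$$
\begin{aligned}
I>J\quad&\text{if}\quad (I^+,J^-)\rhd(I^-,J^+),\\
I>J+K\quad&\text{if}\quad (I^+,J^-,K^-)\rhd(I^-,J^+,K^+).
\end{aligned}
$$
Exactly one of $I>J$ and $J>I$ holds. We need three facts about intervals $I,J,K,L$ in distinct groups.

(i) *If $I>J$ and $J>K$, then $I>K$.* Indeed,
$$(I^+,J^-,K^-)\rhd(I^-,J^+,K^-)\rhd(I^-,J^-,K^+).$$
Thus $>$ linearly orders any family of intervals in distinct groups.

(ii) *If $I>J+K$ and $K>L$, then $I>J+L$.* Indeed,
$$(I^+,J^-,K^-,L^-)\rhd(I^-,J^+,K^+,L^-)\rhd(I^-,J^+,K^-,L^+),$$
and the first and last committees agree in the group of $K$.

(iii) *If $I>J$ and $I>K$, where $J$ and $K$ have even length, then $I>J^{\rm lo}+K^{\rm lo}$ or $I>J^{\rm hi}+K^{\rm hi}$.* If $(J^+,K^-)\rhd(J^\circ,K^\circ)$, then
$$(I^+,J^-,K^-)\rhd(I^-,J^+,K^-)\rhd(I^-,J^\circ,K^\circ),$$
which is the first alternative. Otherwise,
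$$(I^+,J^\circ,K^\circ)\rhd(I^+,J^+,K^-)\rhd(I^-,J^+,K^+),$$
which is the second.

*Step 2: Halving many intervals at once.* Let $I,J_1,\dots,J_r$ lie in distinct groups, where each $J_i$ has even length and $I>J_i$. We claim that one can choose a half $J_i'$ of each $J_i$ so that
$$I>J_i'+J_j'\quad\text{whenever } i\ne j\text{ and } J_i',J_j'\text{ are both lower or both upper halves.}\tag{2}$$

By (i), we may assume $J_1^{\rm lo}>\dots>J_r^{\rm lo}$. Let $h<r$ be least such that $I>J_h^{\rm lo}+J_{h+1}^{\rm lo}$, and put $h=r$ if there is no such index. Choose lower halves for $i\ge h$, and upper halves for $i<h$.

Suppose $h\le i<j$. Using (ii) where needed, replace $J^{\rm lo}_{h+1}$ by $J_j^{\rm lo}$, and then $J_h^{\rm lo}$ by $J_i^{\rm lo}$. This gives $I>J_i^{\rm lo}+J_j^{\rm lo}$.

Suppose $i<j<h$. If $I>J_i^{\rm lo}+J_j^{\rm lo}$ held, then (ii) would give $I>J_{j-1}^{\rm lo}+J_j^{\rm lo}$, contrary to the choice of $h$. So (iii) gives $I>J_i^{\rm hi}+J_j^{\rm hi}$. This proves (2).

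*Step 3: Selecting the intervals.* Every group has more than $2^T$ states, so we can choose an interval of length $2^T$ in each. Let $Q_0$ be the greatest of them under $>$, and put the other $3T+N$ into a pool.

We perform $T$ rounds. At the start of round $t$, every interval $J$ in the pool has length $2^{T-t+1}$ and satisfies $Q_{t-1}>J$. Replace each by a half, using Step 2 with $I=Q_{t-1}$. Remove the three greatest halves from the pool. Two of these three are both lower or both upper halves. Name them $P_t>Q_t$, and discard the third. Then $Q_t$ is greater than every interval left in the pool, as the next round requires.

At the end, $N$ intervals $Z_1,\dots,Z_N$ remain. All named intervals lie in distinct groups, and for $1\le t\le T$ and $1\le j\le N$ we have
$$Q_{t-1}>P_t+Q_t,\qquad P_t>Q_t,\qquad Q_T>Z_j.\tag{3}$$

Fix the states of the discarded groups arbitrarily. From now on, each named interval is either *up* (at its highest state) or *down* (at its lowest state). A *descent* is a change that gives a lower committee. Lowering one interval is a descent. So is lowering the left side of a relation in (3) while raising its right side. A sequence of descents is a descent.

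*Step 4: One interval outweighs many.* We claim the following for $1\le t\le T$.

> Suppose $Q_t$ is up, and $P_u,Q_u$ are down for all $u>t$. Let $\mathcal Z$ be a set of at most $2^{T-t}$ of the intervals $Z_j$, all of them down. Then lowering $Q_t$ and raising all of $\mathcal Z$ is a descent.

For $t=T$, this follows from (3). For $t<T$, split $\mathcal Z$ into two parts of size at most $2^{T-t-1}$, and make four changes in turn:

1. Lower $Q_t$, and raise $P_{t+1}$ and $Q_{t+1}$.
2. Lower $Q_{t+1}$, and raise the first part of $\mathcal Z$.
3. Lower $P_{t+1}$, and raise $Q_{t+1}$.
4. Lower $Q_{t+1}$, and raise the second part of $\mathcal Z$.

The first and third are descents by (3), and the others by induction. Their net effect is the change in the claim.

*Step 5: The cube.* Define $S(y,z)$ as follows. For $t\le q$, the interval $P_t$ is up exactly when $y_t=1$. The interval $Z_j$ is up exactly when $z_j=1$. All other named intervals are down. This is a cube: the coordinate carried by an interval $I$ has $A^1=I^+\setminus I^-$ and $A^0=I^-\setminus I^+$.

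Let $y>_{\rm lex}y'$, and let $t$ be the first position where they differ, so that $y_t=1$ and $y'_t=0$. Starting from $S(y,z)$, make the following changes:

1. Lower every $Z_j$ that is up, and every $P_u$ with $u>t$ that is up.
2. Lower $P_t$ and raise $Q_t$.
3. For $u=t,\dots,q-1$ in turn, lower $Q_u$ and raise $P_{u+1}$ and $Q_{u+1}$.
4. Lower $Q_q$ and raise all the $Z_j$. Step 4 applies, since $N\le2^{T-q}$.

We have reached the point of the cube with coordinates $y_1,\dots,y_{t-1},0$ followed by ones. Lowering some of these ones gives $S(y',z')$. Every change was a descent, so $S(y,z)\rhd S(y',z')$. ∎

**Theorem 7.** *For every $d$ as in Theorem 3 and every $d$-separable scheme, Candidate Winner is $\mathcal Q_d$-hard under reductions with advice.*

**Proof.** Let $M$ decide a language in $\mathcal Q_d$. On inputs of length $\nu$, it asks at most $q=\gamma D\lceil\log\nu\rceil$ SAT queries, where $D=d(\nu^\gamma)$.

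*The formula.* We encode the oracle answers as in Krentel [1988]. For an input $x$, consider a circuit that reads a string $y\in\{0,1\}^q$, truth assignments $u_1,\dots,u_q$, and a bit $z_1$. It simulates $M$ on $x$ with answers $y$, and rejects if $M$ exceeds its time or query bound. For each $i$ with $y_i=1$, it checks that an $i$-th query is asked and that $u_i$ satisfies it. It also checks that $z_1$ is the output of the simulation.

Encode this circuit as a 3-CNF formula $\varphi_x(y,z)$, where $z$ begins with $z_1$. By padding, the length $N$ of $z$ is a fixed polynomial in $\nu$, with $N\ge 6$.

Let $y^*$ be the string of correct oracle answers, padded with zeros. It extends to a model of $\varphi_x$. No lexicographically larger string does: at its first difference from $y^*$, it answers yes to a query that is unsatisfiable or is never asked. In every model with $y=y^*$, we have $z_1=1$ exactly when $M$ accepts $x$.

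*The advice.* Take $T$ and $R$ as in Lemma 3, and put
$$s=\lfloor D/3\rfloor,\qquad b=s\cdot2^{\lfloor T/s\rfloor+1},\qquad k=\max(Rb,\ \nu^\gamma,\ 6).$$
Since $D\ge3$, we have $s\ge D/5$, and hence
$$T/s\le5\gamma\lceil\log\nu\rceil+\lceil\log N\rceil=O(\log\nu).$$
So $b$ and $k$ are polynomial in $\nu$. Moreover, $\binom bs\ge(b/s)^s>2^T$ and $d(2k)\ge D\ge3s$. Lemma 3 therefore applies to $\rhd_{2k,n(k),k}$, where $n(\cdot)$ is the polynomial of Lemma 1. The resulting cube depends only on $\nu$, and it is our advice.

*The election.* We pair up the $2k$ candidates, and regard each pair as the two literals of a variable.

For each coordinate $i$ of the cube, match $A_i^1$ with $A_i^0$, taking the members of $A_i^1$ as the positive literals. Identify one of these variables with the $i$-th variable of $\varphi_x$, and force the others to equal it by clauses of size two.

Every committee of the cube contains exactly half of the candidates. Hence exactly $|F|$ candidates lie outside $F$ and all the sets $A_i^0,A_i^1$. Match them with $F$, and force the literals in $F$ to be true by unit clauses.

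Let $\psi$ be $\varphi_x$ together with these clauses. It has $k$ variables, and its models are exactly the committees $S(y,z)$ for which $\varphi_x(y,z)$ holds. Apply Lemma 1 to $\psi$. We ask whether the candidate $c$ that represents the positive literal $z_1$ is elected.

*Equivalence.* By Lemma 1, the optimal committees are the models of $\psi$. By Lemma 3, the highest of them has the form $S(y^*,z)$. In the forward direction, if $M$ accepts $x$, then $z_1=1$ in this model, so $c$ is elected. In the reverse direction, if $c$ is elected, then $z_1=1$ in a model with $y=y^*$, so $M$ accepts $x$. ∎

Theorems 5 and 7 together give Theorem 3. Taking $d(m)=\max(3,m)$ in Theorem 7 gives the first statement of Theorem 2, and Theorem 6 gives the second.

For the lexicographic scheme, the reduction needs no advice. We can use the explicit cube with $k=q+N$, $F=\emptyset$, $A_i^1=\{2i-1\}$ and $A_i^0=\{2i\}$. Membership in $\Delta_2^P$ follows by finding the optimal score and then fixing the candidates $1,\dots,m$ in turn, with one NP query each. This completes the proof of Theorem 2.

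## 5 Concluding Remarks

We have studied how the classifications of Sonar et al. [2020] change when one optimal committee must be selected. Up to polynomial advice, verification keeps its complexity under every efficient scheme. The least possible complexity of Candidate Winner rises from $\Theta_2^P$ to $\Delta_2^P$ with the amount of separability required. These are completeness results, and they do not show that the classes $\mathcal Q_d$ are distinct.

Removing the advice from Theorem 5 would have consequences outside voting. Suppose some scheme placed Candidate Winner in $\Theta_2^P$ without advice. By Lemma 1, asking about all candidates in parallel would find a model of any satisfiable 3-CNF formula with nonadaptive NP queries. To our knowledge, whether this is possible remains open [Buhrman and Thierauf, 1996; Buhrman et al., 1998].

Our lower bounds allow the order to depend on the number of voters, and the scheme of Theorem 5 uses this freedom through the length of its seed. We do not know whether an order that depends only on $m$ and $k$ can keep Candidate Winner in $\Theta_2^P/\mathrm{poly}$. By Theorem 2, such an order cannot be separable unless $\Delta_2^P\subseteq\Theta_2^P/\mathrm{poly}$.
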